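\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\Pb}{\overline\Phi}

\title{\bf How Gaussian must a reward tail be?\\ Sharp limits of tail-guided search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tail-guided search fits a Gaussian to the upper reward tail of each partial response and spends the remaining compute on the one with the best forecast. Li, Qian and Mou proved that, when the tails are exactly Gaussian, it matches a perfect-information oracle of budget $n$ using $n\operatorname{polylog}(n)$ rollouts. We determine how far this guarantee extends to approximately Gaussian tails. For every regular error band around the normal Q--Q line, we find the minimax budget over all adaptive algorithms, up to polylogarithmic factors. If tail densities are within a factor $e^{\pm\eta}$ of Gaussian, this budget is
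\[
n\exp\big((2+\sqrt2+o(1))\sqrt{\eta\log n}\big).
\]
For every fixed $\eta>0$, any algorithm with polylogarithmic overhead then has diverging worst-case regret, and the original algorithm needs polynomial overhead. A bounded error in the quantiles makes the optimal overhead $\exp(\Theta(\log^{2/3}n))$, and a relative error of $8.7\%$ forces the brute-force budget $n^{2-o(1)}$. A single two-round algorithm, which is given no tail model, attains all these bounds. We also find the minimax error of scaling-law prediction, with its leading constant.
\end{abstract}

\section{Introduction}

Drawing more samples at test time is a reliable way to improve the output of a language model \cite{brown,snell}. The best-of-$N$ (BoN) strategy spends its whole budget on independent responses. Li, Qian and Mou \cite{lqm} proposed a more selective method, Scaling-Law Guided (SLG) search. It takes a few rollouts from each of many partial responses, extrapolates their reward tails, and concentrates on the most promising one. They proved that polylogarithmically many rollouts per candidate suffice to compete with an oracle that knows every reward distribution.

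The guarantee assumes that each reward density \emph{equals} a Gaussian density throughout its upper tail. The evidence for this consists of histograms and Q--Q plots, which can only show approximate agreement. The difference matters, because a forecast for budget $n$ multiplies any error in the fitted slope by about $\sqrt{2\log n}$. An adaptive algorithm can respond in two ways. It can look deeper into the tail of each candidate, or it can accept a worse candidate and sample it more. How much compute does the best response need?

We answer this question for a general form of approximation error. Let $N^*(n)$ be the smallest budget with which some algorithm matches the oracle of budget $n$ on every instance. Our contributions are as follows.
\begin{itemize}
\item We find the minimax error of predicting the BoN scaling law, including its constant (Theorem~\ref{thm:pred}). An arbitrarily small relative error in the density raises the cost of constant accuracy from $O(\log n)$ samples to $\exp(\Theta(\sqrt{\log n}))$.
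\item We determine $N^*(n)$ up to polylogarithmic factors (Theorem~\ref{thm:main} and Table~\ref{tab}). The lower bound holds for fully adaptive algorithms that know the instance. The upper bound comes from one algorithm with no tuning parameters. It improves on SLG by a polynomial factor (Proposition~\ref{prop:slg}).
\item We construct a single prompt, with quantiles within an arbitrarily small relative error of Gaussian, on which the oracle amplifies compute polynomially while BoN is asymptotically optimal among all algorithms (Theorem~\ref{thm:bon}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Deviation from a Gaussian tail & $\log(N^*(n)/n)$\\
\midrule
None \cite{lqm} & $O(\log\log n)$\\
Decays like a power of the tail probability & $O(\log\log n)$\\
Density within a factor $e^{\pm\eta}$ & $\sim(2+\sqrt2)\sqrt{\eta\log n}$\\
Standardized quantiles within $\pm\eta$ & $\sim2^{5/3}(\eta\log n)^{2/3}$\\
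Standardized quantile $x$ within $\pm\eta(1+x)$ & $\sim\min\big\{1,\big(\frac{1+\eta}{1-\eta}\big)^4-1\big\}\log n$\\
\bottomrule
\end{tabular}
\caption{\textbf{The compute overhead needed to match the oracle.}}
\label{tab}
\end{table}

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:pred} treats prediction, Section~\ref{sec:search} treats search, and Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the appendices.

\paragraph{Notation.}
The standard normal density and distribution function are $\phi$ and $\Phi$, and $\Pb=1-\Phi$. We write $M_k$ for the maximum of $k$ independent standard normals and $e_k=\E M_k$. Recall that $e_k=\sqrt{2\log k}+O(\log\log k/\sqrt{\log k})$. Throughout, $Z=\sqrt{2\log n}$. Positive constants $c,C$ may change from line to line and may depend on the tail class, but not on the instance or the budgets.

\subsection{Related work}

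\paragraph{Reward tails and test-time scaling.}
The closest work is \cite{lqm}, from which we take the model, the oracle and the two-round design. Its guarantees require exactly Gaussian tails, as do those of its sequel on post-training \cite{lqm2}. Tail shape has also been used to forecast rare model behaviors \cite{jones}, to tune inference-time alignment \cite{hsu} and to explain BoN scaling \cite{yano}. We know of no earlier minimax analysis of tail-guided search under an approximate tail model.

\paragraph{Extrapolation of tails.}
Minimax rates over neighborhoods of a tail model go back to Hall and Welsh \cite{hw}, for Pareto tails. De Valk \cite{devalk} estimates quantiles far beyond the sample from a few intermediate order statistics, with vanishing relative error. Search needs finer control, since doubling the budget moves a Gaussian maximum by only $O(1/\sqrt{\log n})$. Our pairing of a two-point lower bound with a linear estimator is an instance of the duality of optimal recovery \cite{donoho}.

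\paragraph{Extreme and misspecified bandits.}
Maximizing the best observed reward is the extreme bandit problem \cite{cs,cv}, for which quantile-based algorithms are known \cite{baudry}. Nishihara, Lopez-Paz and Bottou \cite{nishihara} used rare, well-hidden outcomes to rule out no-regret policies for unrestricted distributions. These works fix a finite set of arms. In linear bandits, extrapolation is known to amplify model error, and the lower bounds also hide one good arm among many \cite{du,lsw}. We borrow from Hyperband \cite{hyperband} the device of splitting the budget across several trade-offs between breadth and depth.

\section{Problem setup}\label{sec:setup}

\paragraph{States and reward distributions.}
A prompt generates i.i.d.\ intermediate states $s$. Each rollout from $s$ returns an independent reward with distribution function $F_s$. We describe $F_s$ by its normal Q--Q plot $Q_s=F_s^{-1}\circ\Phi$, so that a reward has the law of $Q_s(X)$ with $X\sim\mathcal N(0,1)$. The value of $k$ rollouts from $s$ is
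\[
V_k(s)=V_k(Q_s)=\E\,Q_s(M_k).
\]
An \emph{instance} in a class $\mathcal C$ of Q--Q plots is a law for $Q_s$ supported on $\mathcal C$.

\paragraph{Algorithms and the oracle.}
An algorithm $\A$ with budget $N$ draws states and makes between $1$ and $N$ rollouts, each from an adaptively chosen state. As in \cite{lqm}, it learns about individual states only through rewards. Its value $V_N(\A)$ is the expected largest reward that it sees. Drawing a state is free, although our algorithm stays within budget even if each draw costs one unit. BoN makes one rollout from each of $N$ states. The oracle $\A^*$ draws $n$ states, is told their distributions, and makes $n$ rollouts from the best:
\[
V_n(\A^*)=\E\max_{i\le n}V_n(s_i).
\]

\paragraph{Objectives.}
The \emph{prediction problem} is to estimate $V_n(s)$ from $m\ll n$ rollouts. The \emph{search problem} is to match the oracle.

\begin{definition}[Matching budget]
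For a class $\mathcal C$, let $N^*(n)$ be the least $N$ for which some algorithm satisfies
\begin{equation}\label{eq:match}
V_N(\A)\ge V_n(\A^*)-1/\log n
\end{equation}
on every instance in $\mathcal C$. We call $N^*(n)/n$ the overhead.
\end{definition}

For exactly Gaussian tails, Theorem~2 of \cite{lqm} gives $V_N(\A_{\rm SLG})\ge V_{\lfloor N/2m\rfloor}(\A^*)-C\log N/\sqrt m$ when $C\log N\le m\le N/4-1$. Thus $N^*(n)=O(n\log^4n)$ in that case. By comparison, giving $n$ rollouts to each of $n$ states matches the oracle on every instance, at cost $n^2$.

\section{Predicting scaling laws from approximate tails}\label{sec:pred}

\subsection{The approximate tail assumption}

Fix a tail fraction $\alpha\in(0,1/2]$ and put $x_0=\Phi^{-1}(1-\alpha)\ge0$. An exactly Gaussian tail has a Q--Q plot that is straight on $[x_0,\infty)$. We only ask that the plot stay near a line. A \emph{band} is a Lipschitz function $w:[x_0,\infty)\to(0,\infty)$ such that, for some constant $C_w$,
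\[
|w'(x)|\le\min\{1/2,\;C_w(1+x)w(x)\}\quad\text{almost everywhere}.
\]

\begin{assumption}[Approximately Gaussian tail]\label{as}
We have $\E Q(X)^2\le B$, and there are $\mu\in\mathbb R$ and $\sigma\in[1/B,B]$ with
\[
|Q(x)-\mu-\sigma x|\le\sigma w(x)\qquad\text{for all }x\ge x_0.
\]
\end{assumption}

Let $\G(w)$ be the class of such $Q$. The parameters $\mu,\sigma$ may vary between states. The constant $B$ is fixed. Our upper bounds hold for every $B$, and our lower bounds hold once $B$ is large enough in terms of $w$. A \emph{power band} has $w(x)\sim\eta x^\beta$ as $x\to\infty$, with $\eta>0$ and $\beta<1$. When $\beta=0$ we require $w\equiv\eta$.

We also study the most direct relaxation of the assumption in \cite{lqm}. For $0<\eta<\log(1/\alpha)$, let $\D(\eta)$ consist of the laws with second moment at most $B$ and a density $f$ such that, for some $\mu$ and some $\sigma\in[1/B,B]$,
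\[
e^{-\eta}\le\frac{f(r)}{\sigma^{-1}\phi((r-\mu)/\sigma)}\le e^{\eta}\qquad\text{for all }r\ge Q(x_0).
\]
This class lies in a power band with $w(x)\sim\eta/x$ (Lemma~\ref{lem:density}).

\subsection{Statistical limits of prediction}

With $m$ rollouts, one sees the Q--Q plot up to depth about $z=\sqrt{2\log m}$. The uncertainty about its slope is governed by
\begin{equation}\label{eq:theta}
\theta(z)=\min_{x_0\le u<v\le z}\frac{w(u)+w(v)}{v-u}.
\end{equation}
This is the slope of the steepest line that fits between $-w$ and $w$ on $[x_0,z]$. If $(u,v)$ attains the minimum, that line crosses zero at
\begin{equation}\label{eq:xi}
\xi(z)=u+w(u)/\theta(z)=v-w(v)/\theta(z).
\end{equation}
Taking $(u,v)=(x_0,z)$ shows that $\theta(z)\le3/4$ for $z\ge z_0:=x_0+1+8w(x_0)$.

Let $\mathcal E(m,n)$ be the infimum of all $e$ for which some estimator based on $m$ rollouts satisfies $|\widehat V-V_n(Q)|\le\sigma e$ with probability at least $2/3$, for every $Q$ in the class. Define
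\[
\kappa_\beta=\inf_{0<t<1}\frac{1+t^\beta}{1-t}.
\]
Then $\kappa_{-1}=3+2\sqrt2$, $\kappa_0=2$, and $\kappa_\beta=1$ for $\beta>0$.

\begin{theorem}\label{thm:pred}
Let $w$ be a power band. If $m\to\infty$ and $\log m=o(\log n)$, then over $\G(w)$,
\[
\mathcal E(m,n)\sim\kappa_\beta\,\eta\,(2\log m)^{(\beta-1)/2}\sqrt{2\log n}.
\]
The same holds over $\D(\eta)$, with $\beta=-1$.
\end{theorem}

The proof is in Appendix~\ref{app:pred}. For exactly Gaussian tails the error is $O(\sqrt{\log n/m})$ \cite[Theorem~1]{lqm}. Over $\D(\eta)$ it has order $\sqrt{\log n}/\log m$, so halving the error requires squaring the sample size. An optimal predictor extends the secant of the empirical Q--Q plot through the two points $u,v$ of \eqref{eq:theta}.

\section{Tail-guided search with approximate tails}\label{sec:search}

\subsection{The secant search algorithm}

The best secant depends on the band, which is unknown. Since only the largest reward counts, we can try a polylogarithmic family of secants and keep the best outcome. Algorithm~\ref{alg} does this. It uses neither $w$, $\alpha$, $n$ nor the normal distribution. Its branches can run in parallel, so it needs two rounds of rollouts, like SLG.

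\begin{algorithm}[h]
\caption{Secant search}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a prompt and a budget $N$.
\STATE Set $L=\lceil\log N\rceil$, $\delta=L^{-2}$ and $N'=\lfloor N/(2L^{10})\rfloor$.
\FOR{all $p\ge q$ in $\{e^{-j\delta}:1\le j\le L^3\}$ and all $\lambda\in\{j\delta:0\le j<L^4\}$}
\STATE Set $m=\lceil L^6/q\rceil$ and $K=\lfloor N'/(m+1)\rfloor$. Skip this branch if $K=0$.
\STATE Draw $K$ states and make $m$ rollouts from each. Let $R_{(k)}(s)$ be the $k$th largest reward of $s$.
\STATE Compute the scores $T(s)=(1+\lambda)R_{(\lceil qm\rceil)}(s)-\lambda R_{(\lceil pm\rceil)}(s)$.
\STATE Make $N'$ further rollouts from a state with the highest score.
\ENDFOR
\STATE \textbf{return} the best response seen.
\end{algorithmic}
\end{algorithm}

There are at most $L^{10}$ branches, and each costs at most $2N'$.

\subsection{Theoretical results}

\paragraph{The critical depth.}
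For $z\ge z_0$, write $\theta=\theta(z)$ and $\xi=\xi(z)$, and define
\begin{equation}\label{eq:UD}
g_z(x)=\theta\cdot(x-\xi)+w(x),\qquad U_z(x)=x+\frac{g_z(x)}{1-\theta},\qquad D_z(x)=x-\frac{g_z(x)}{1+\theta}.
\end{equation}
A plot in $\G(w)$ that equals the diagonal up to depth $z$ can later rise to $U_z$, or lag behind at $D_z$. A budget of $ne^{z^2/2}$ is roughly enough to inspect $n$ states to depth $z$, or to exploit one state to depth $\sqrt{Z^2+z^2}$. Inspection to depth $z$ cannot tell the two plots apart. Exploiting the worse plot fails to overtake the oracle when
\begin{equation}\label{eq:crit}
U_z(Z)\ge D_z\big(\sqrt{Z^2+z^2}\big).
\end{equation}
This leads to the definitions
\[
z_n=\sup\{z\in[z_0,Z]:\eqref{eq:crit}\text{ holds}\},\qquad \Lambda_w(n)=\exp(z_n^2/2).
\]
Since $\theta(z)>0$, each fixed $z\ge z_0$ satisfies \eqref{eq:crit} for large $n$. Hence $z_n$ is eventually well defined and tends to infinity.

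\subsubsection{Regret analysis}

Our main result is that $\Lambda_w(n)$ is the optimal overhead, up to polylogarithmic factors.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following hold for every band $w$ and all sufficiently large $n$.
\begin{enumerate}
\item[(a)] There is an instance in $\G(w)$ on which every algorithm with budget $N\le n\Lambda_w(n)/(\log n)^{C_0}$ violates \eqref{eq:match}, even if it knows the instance.
\item[(b)] If $N\ge n\Lambda_w(n)(\log N)^{C_0}$ and $N\ge n$, secant search satisfies \eqref{eq:match} on every instance in $\G(w)$.
\end{enumerate}
Consequently, $\log(N^*(n)/n)=z_n^2/2+O(\log\log n)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The hard instance has two kinds of states. For both, the reward is exactly standard normal outside an event of probability about $1/\Lambda_w(n)$. A goodness-of-fit check with far fewer than $\Lambda_w(n)$ rollouts from a state therefore sees a perfect Gaussian. Solving \eqref{eq:crit} gives explicit rates.

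\begin{corollary}\label{cor:bands}
The following hold over $\G(w)$.
\begin{enumerate}
\item[(a)] If $w$ is nonincreasing, the overhead is at most polylogarithmic if and only if, for some $\gamma>0$, $w(x)\le e^{-\gamma x^2}$ for all large $x$.
\item[(b)] For a power band, $\log(N^*(n)/n)\sim\frac12(8\kappa_\beta\eta\log n)^{2/(3-\beta)}$.
\item[(c)] If $w(x)=\eta(1+x)$ with $0<\eta\le1/2$, then $N^*(n)=n^{\min\{2,\rho^4\}+o(1)}$, where $\rho=\frac{1+\eta}{1-\eta}$.
\end{enumerate}
\end{corollary}

Part (a) says exactly how far the assumption of \cite{lqm} can be weakened, among nonincreasing bands, while keeping its conclusion. By part (b), even an error of order $x^{-100}$ is too large. In part (c) the exponent reaches $2$ at $\eta=(2^{1/4}-1)/(2^{1/4}+1)\approx0.0864$. Beyond this point, brute force has the optimal worst-case exponent.

The lower bound does not depend on irregular features such as atoms. It holds with the same constant when the densities themselves are close to Gaussian.

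\begin{corollary}\label{cor:density}
Over $\D(\eta)$,
\[
N^*(n)=n\exp\big((2+\sqrt2+o(1))\sqrt{\eta\log n}\big).
\]
Moreover, for each $A>0$ there is $c_A>0$ with the following property. For all large $n$, on some instance in $\D(\eta)$, every algorithm with budget $N\le n(\log n)^A$ has
\[
V_n(\A^*)-V_N(\A)\ge c_A\sqrt{\log n}/\log\log n.
\]
\end{corollary}

\paragraph{Comparison with SLG.}
SLG makes $m$ rollouts from each of $K$ states, with $Km\le N$. It fits $(\hat\mu,\hat\sigma)$ by matching the mean and variance of the top $\alpha/2$ fraction of rewards to those of a truncated normal. It then exploits the state with the largest $\hat\mu+\hat\sigma e_N$. Because this fraction is fixed, more samples do not reduce the bias of the fit. The next result covers the choice $m\asymp\log^3N$ made in \cite{lqm}.

\begin{proposition}\label{prop:slg}
Given $\eta$ and $\alpha$, there are $a>0$ and a sequence of instances in $\D(\eta)$ with the following property. For $N=\lfloor n^{1+a}\rfloor$, SLG with any $K\ge1$ and any $m$ such that $m/\log N\to\infty$ has $V_n(\A^*)-V_N(\A_{\rm SLG})\ge c\sqrt{\log n}$ for large $n$.
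\end{proposition}

Secant search matches the oracle on these instances with budget $n^{1+o(1)}$. The two corollaries and the proposition are proved in Appendix~\ref{app:cor}.

\subsubsection{Comparison with best-of-$N$}

The instances above depend on $n$. Our last result uses one fixed prompt for all budgets.

\begin{theorem}\label{thm:bon}
Let $0<\eta<3-2\sqrt2$, $w(x)=\eta(1+x)$ and $\rho=\frac{1+\eta}{1-\eta}$. There is an instance in $\G(w)$ on which, as $N\to\infty$,
\[
V_N(\A^*)\sim\rho\sqrt{2\log N},\qquad V_N(\A_{\rm BoN})\sim\sqrt{2\log N},\qquad \sup_{\A}V_N(\A)\le V_N(\A_{\rm BoN})+O(N^{-c}).
\]
\end{theorem}

The proof is in Appendix~\ref{app:bon}. On this prompt BoN needs budget $N^{\rho^2+o(1)}$ to match the oracle of budget $N$. With exactly Gaussian tails, SLG would inherit such a polynomial advantage. Here no algorithm does, however small $\eta$ is.

\section{Discussion}\label{sec:disc}

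Tail-guided search matches the oracle with subpolynomial overhead under a wide range of approximation errors. The polylogarithmic guarantee is much more delicate, since it needs an error that decays like a power of the tail probability. For algorithm design, the results favor fitting a tail region that moves outward as the sample grows, and trying several extrapolations at once.

The results are asymptotic and concern the worst case. Our logarithmic factors are large and unoptimized, and we make no claim about the budgets used in the experiments of \cite{lqm}. The lower bounds apply to guarantees that are uniform over a tail class, such as Theorem~2 of that paper. They leave room for better performance when the law of $(\mu,\sigma)$ is regular, as in its Gaussian example. Finding the optimal overhead for an individual instance, and extending it to more than two stages, are natural next questions.

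\appendix

\section{Preliminary lemmas}

We realize the $t$th rollout of an algorithm as $Q_s(X_t)$, where $s$ is the chosen state and $X_1,X_2,\dots$ are i.i.d.\ standard normals, independent of the states. For $x\ge0$ we use the standard bounds
\[
c(1+x)^{-1}e^{-x^2/2}\le\Pb(x)\le e^{-x^2/2}.
\]
The hazard rate $h=\phi/\Pb$ is increasing, with $h(x)\ge\max\{x,1/2\}$ for $x\ge0$ and $h(x)\sim x$ at infinity.

\subsection{Secants and values}

\begin{lemma}\label{lem:geom}
Let $z\ge z_0$ and let $(u,v)$ attain \eqref{eq:theta}. Then $\theta|x-\xi|\le w(x)$ on $[x_0,z]$, and $v-u\ge c/z$. On $[x_0,\infty)$ we have $g_z\ge0$, $U_z'\in[1/2,6]$ and $D_z'\ge2/7$, and
\begin{equation}\label{eq:inverse}
U_z(x)-\theta(U_z(x)-\xi)=x+w(x),\qquad D_z(x)+\theta(D_z(x)-\xi)=x-w(x).
\end{equation}
\end{lemma}

\begin{proof}
Note that $u<\xi<v$. For $\xi\le x\le z$, minimality gives $w(x)\ge\theta(x-u)-w(u)=\theta(x-\xi)$. For $x_0\le x\le\xi$, it gives $w(x)\ge\theta(v-x)-w(v)=\theta(\xi-x)$. These inequalities at $u$ and $v$ determine $\xi$, so it does not depend on the minimizer. They also give $g_z\ge0$.

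Suppose that $v-u<\min\{1/2,1/(2C_w(1+z))\}$. Enlarge $[u,v]$ to an interval of twice the length inside $[x_0,z]$. At each endpoint $w$ grows by a factor of at most $e^{1/2}<2$. The ratio in \eqref{eq:theta} then decreases, a contradiction.

Finally, $U_z'=(1+w')/(1-\theta)$ and $D_z'=(1-w')/(1+\theta)$, with $\theta\le3/4$. The identities \eqref{eq:inverse} follow by substitution.
\end{proof}

\begin{lemma}\label{lem:secant}
Let $0<\delta\le1$.
\begin{enumerate}
\item[(a)] Let $t\ge0$ and $e^{-2\delta}\le q/\Pb(t)\le e^{-\delta}$. The $\lceil qm\rceil$th largest of $m$ independent standard normals lies in $[t,t+6\delta]$, except with probability at most $2e^{-c\delta^2qm}$.
\item[(b)] Let $z,u,v$ be as in Lemma~\ref{lem:geom}, $\hat u\in[u,u+6\delta]$, $\hat v\in[v,v+6\delta]$, $\lambda\ge0$ and $y=v+\lambda(v-u)$. For $Q\in\G(w)$, the score $T=(1+\lambda)Q(\hat v)-\lambda Q(\hat u)$ satisfies
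\[
|T-\mu-\sigma y|\le\sigma\{\theta(y-\xi)+18(1+\lambda)\delta\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The number of samples above $t$ is binomial with mean at least $e^\delta qm$. Since $h\ge1/2$, the number above $t+6\delta$ has mean at most $e^{-3\delta}m\Pb(t)\le e^{-\delta}qm$. By Chernoff's bounds, outside the stated probability the first count is at least $qm$ and the second is less than $qm$.

(b) We have $|Q(\hat v)-\mu-\sigma v|\le\sigma(w(v)+9\delta)$, and likewise at $u$. By \eqref{eq:theta} and \eqref{eq:xi},
\[
(1+\lambda)w(v)+\lambda w(u)=\theta(v-\xi)+\lambda\theta(v-u)=\theta(y-\xi).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:value}
For $Q\in\G(w)$, $k\ge2$ and $x\ge x_0+1$, we have $|\mu|\le C$ and
\[
Q(x)-Cx\,e^{-k\Pb(x)/2}\le V_k(Q)\le Q(x)+Ck\phi(x).
\]
On any instance in $\G(w)$, the best reward of an algorithm with budget $k$ has $L^2$ norm at most $C\sqrt{\log k}$. In particular, so does $Q(M_k)$.
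\end{lemma}

\begin{proof}
Chebyshev's inequality gives $|Q(x_0)|\le\sqrt{B/\alpha}$. Hence $|\mu|\le C$, $|Q(x)|\le Cx$, and $Q(t)\le C(1+|t|)$ for all $t$. For $t>x$ we have $Q(t)-Q(x)\le Ct$, so
\[
\E(Q(M_k)-Q(x))_+\le Ck\int_x^\infty t\phi(t)\,dt=Ck\phi(x).
\]
In the other direction, $(Q(x)-Q(M_k))_+\le(|Q(x)|+|Q(X_1)|)\mathbf 1\{M_k<x\}$. Apply Cauchy--Schwarz and $\Pr(M_k<x)\le e^{-k\Pb(x)}$. Lastly, an algorithm's best reward lies between its first reward, whose second moment is at most $B$, and $C(1+\max_{t\le k}|X_t|)$.
\end{proof}

\begin{lemma}\label{lem:power}
For a power band, $\theta(z)\sim\kappa_\beta\eta z^{\beta-1}$. Also, uniformly over $\G(w)$,
\[
V_n(Q)=\mu+\sigma e_n+O(Z^\beta).
\]
\end{lemma}

\begin{proof}
The pairs $(tz,z)$ with fixed $t$ give the upper bound on $\theta$. In particular $\theta\to0$, so the minimizing $v$ tends to infinity. If $\beta>0$, then $\theta\ge w(v)/v\ge(1-o(1))\eta z^{\beta-1}$. If $\beta=0$, then $\theta=2\eta/(z-x_0)$. If $\beta<0$, then $w(u)\le z\theta\to0$ forces $u\to\infty$. Taking $t=u/v$ gives $\theta\ge(1-o(1))\kappa_\beta\eta v^{\beta-1}$, and $v\le z$.

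On the event $M_n\ge Z/2$ we have $|Q(M_n)-\mu-\sigma M_n|\le CM_n^\beta\le CZ^{\beta-1}M_n$. This contributes $O(Z^\beta)$ to the expectation. The complementary event has probability at most $e^{-\sqrt n}$ for large $n$. It is negligible by Cauchy--Schwarz and Lemma~\ref{lem:value}.
\end{proof}

\subsection{Two states that look alike}

Both constructions below use tail parameters of the form
\begin{equation}\label{eq:params}
\sigma_0=\frac1{1+\theta},\qquad\sigma_1=\frac1{1-\theta},\qquad\mu_i=(1-\sigma_i)\xi.
\end{equation}
Note that $\sigma_1-\sigma_0=\theta(\sigma_0+\sigma_1)$. So if $Q_0,Q_1$ lie in a power band with these parameters, Lemma~\ref{lem:power} gives, for $n\le N\le n^2$,
\begin{equation}\label{eq:gap}
V_n(Q_1)-V_N(Q_0)=\theta(\sigma_0+\sigma_1)(e_n-\xi)-\sigma_0(e_N-e_n)+O(Z^\beta).
\end{equation}

\begin{lemma}\label{lem:pair}
Let $z\ge z_0$ and $x_0\le z'\le z$. Put $Q_0(x)=Q_1(x)=x$ for $x\le z'$, and
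\[
Q_0(x)=\max\{z',D_z(x)\},\qquad Q_1(x)=U_z(x)\qquad\text{for }x>z'.
\]
Then $Q_0,Q_1\in\G(w)$, with the parameters \eqref{eq:params} for $\theta=\theta(z)$ and $\xi=\xi(z)$.
\end{lemma}

\begin{proof}
Both functions are nondecreasing by Lemma~\ref{lem:geom}. On $[x_0,z']$,
\[
|x-\mu_i-\sigma_ix|=\sigma_i\theta|x-\xi|\le\sigma_iw(x).
\]
Beyond $z'$, the function $U_z(x)=\mu_1+\sigma_1(x+w(x))$ is the upper edge of band $1$, and $D_z(x)=\mu_0+\sigma_0(x-w(x))$ is the lower edge of band $0$. The upper edge of band $0$ is increasing and is at least $z'$ at $x=z'$, so it stays above $Q_0$. Finally, $\sigma_i\in[4/7,4]$ and $|Q_i(x)|\le6|x|+4w(x_0)$. This gives the conditions involving $B$.
\end{proof}

\begin{lemma}\label{lem:density}
(a) We have $\D(\eta)\subseteq\G(w)$, with the same $(\mu,\sigma)$, for a band with $w(x)\sim\eta/x$.

(b) Fix $\epsilon\in(0,1)$. For large $z$, there are $Q_0,Q_1\in\D(\eta)$ that equal $x$ on $(-\infty,z]$ and have the parameters \eqref{eq:params} with
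\[
\theta=(1-\epsilon)\kappa_{-1}\eta/z^2,\qquad\xi=2(\sqrt2-1)z.
\]
\end{lemma}

\begin{proof}
(a) Let $x\ge x_0$ and $y=(Q(x)-\mu)/\sigma$. Integrating the density bounds gives $|\log\Pb(y)-\log\Pb(x)|\le\eta$. Therefore $|y-x|\le\eta/h(\min\{x,y\})$. Since $\Pb(y)\le e^\eta\alpha<1$, the number $y$ is bounded below. Thus $|y-x|\le C$, and then $|y-x|\le\eta/(x-C)$ for $x>C$. Take $w(x)=\eta/(x-C)$ beyond a sufficiently large point, and extend it to the left with slope $-1/2$.

(b) Let $f_i$ be the density of $\mathcal N(\mu_i,\sigma_i^2)$. With the upper sign for $i=0$, we have $(r-\mu_i)/\sigma_i=r\pm\theta(r-\xi)$. Hence, uniformly on $[0,z]$,
\[
\log(f_i(r)/\phi(r))=\mp\theta r(r-\xi)+O(z^{-2}).
\]
On this interval $|r(r-\xi)|\le\xi^2/4=z(z-\xi)=z^2/\kappa_{-1}$. So $|\log(f_i/\phi)|\le\eta$ there for large $z$. Also $\theta(z-\xi)=(1-\epsilon)\eta/z$, which gives
\[
b_i:=\frac{\Pb(z)}{\int_z^\infty f_i}=\frac{\Pb(z)}{\Pb(z\pm(1-\epsilon)\eta/z)}=e^{\pm(1-\epsilon)\eta+o(1)}.
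\]
Let $Q_i$ correspond to the density equal to $\phi$ on $(-\infty,z]$ and to $b_if_i$ on $(z,\infty)$. This density is within a factor $e^{\pm\eta}$ of $f_i$ on $[0,\infty)$, and its second moment is $1+o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pred}}\label{app:pred}

In both parts $z\sim\sqrt{2\log m}=o(Z)$. Hence $\xi=o(Z)$ and, by Lemma~\ref{lem:power}, $Z^\beta=o(\theta Z)$.

\paragraph{Upper bound.}
Let $z=\sqrt{2\log m}-1$ and $\delta=e^{-z/3}$, and let $(u,v)$ attain \eqref{eq:theta}. Put $p=e^{-\delta}\Pb(u)$, $q=e^{-\delta}\Pb(v)$ and $\lambda=(e_n-v)/(v-u)\le CZz$. Use the estimator
\[
\widehat V=(1+\lambda)R_{(\lceil qm\rceil)}-\lambda R_{(\lceil pm\rceil)}.
\]
Since $Q$ is nondecreasing, the order statistics of the rewards are the images under $Q$ of normal order statistics. We have $\delta^2pm\ge\delta^2qm\ge ce^{z/3}/z\to\infty$. By Lemmas~\ref{lem:secant} and~\ref{lem:power}, with probability $1-o(1)$,
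\[
|\widehat V-V_n(Q)|/\sigma\le\theta e_n+CZz\delta+O(Z^\beta)=(1+o(1))\kappa_\beta\eta z^{\beta-1}Z.
\]
Lemma~\ref{lem:density}(a) transfers this bound to $\D(\eta)$.

\paragraph{Lower bound.}
Let $z=\sqrt{2\log m}$ and take the pair of Lemma~\ref{lem:pair} with $z'=z$. Generate both samples from the same normals. They coincide with probability at least $1-m\Pb(z)=1-o(1)$. Suppose that an estimator has error at most $\sigma_ie$ with probability at least $2/3$ under each $Q_i$. Then with positive probability one and the same estimate is accurate for both. By \eqref{eq:gap},
\[
(\sigma_0+\sigma_1)e\ge V_n(Q_1)-V_n(Q_0)=(1+o(1))(\sigma_0+\sigma_1)\theta Z.
\]
This is the claimed bound. For $\D(\eta)$, use the pair of Lemma~\ref{lem:density}(b) and let $\epsilon\downarrow0$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We take $C_0=200$ and write
\[
\ell=\log n,\qquad\Lambda=\Lambda_w(n),\qquad\Delta=(\log\ell)/Z,\qquad Y_n=\sqrt{Z^2+z_n^2}.
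\]
Thus $e^{Y_n^2/2}=n\Lambda\le n^2$. For fixed $a>0$, moving a point $x\in[0,\sqrt2Z]$ by $a\Delta$ changes $e^{x^2/2}$ by a factor of at most $(1+o(1))\ell^{\sqrt2a}$.

\subsection{The lower bound}

\begin{lemma}\label{lem:hide}
Let $Q_0,Q_1\in\G(w)$ agree on $(-\infty,z]$, where $0\le z\le Z$. Let each state have plot $Q_1$ with probability $\pi=\ell/n$, and plot $Q_0$ otherwise. If $2\le N\le ne^{z^2/2}/\ell^6$, every algorithm with budget $N$ satisfies
\[
V_n(\A^*)-V_N(\A)\ge V_n(Q_1)-V_N(Q_0)-C/\ell^2.
\]
\end{lemma}

\begin{proof}
Index the states in the order in which they are drawn. Define a reference run by giving the algorithm the same internal randomness and the reward $Q_0(X_t)$ at every step $t$. This run is independent of the types of the states. Let $S$ be the set of states that receive a rollout with $X_t>z$ in the reference run. Then $\E|S|\le N\Pb(z)$.

If no state in $S$ has type $1$, the real and reference runs coincide, by induction on $t$. They therefore differ with probability at most $\pi N\Pb(z)\le\ell^{-5}$. The best reference reward is at most $Q_0(\max_{t\le N}X_t)$. As $N\le n^2$, Cauchy--Schwarz and Lemma~\ref{lem:value} give
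\[
V_N(\A)\le V_N(Q_0)+C\ell^{1/2}\ell^{-5/2}.
\]
The oracle's pool contains a state of type $1$ except with probability $(1-\pi)^n\le1/n$. Hence $V_n(\A^*)\ge V_n(Q_1)-CZ/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
It suffices to treat $N=\lfloor n\Lambda/\ell^{200}\rfloor$. Choose $z\in[z_0,Z]$ satisfying \eqref{eq:crit} with $z\ge z_n-\Delta$. Put $Y=\sqrt{Z^2+z^2}\ge Y_n-\Delta$, and take the pair of Lemma~\ref{lem:pair} with $z'=z-3\Delta$.

Since $Z-2\Delta>z'$, we have $Q_1(Z-2\Delta)=U_z(Z-2\Delta)$. Lemma~\ref{lem:geom} and \eqref{eq:crit} give two lower bounds on this number:
\begin{align*}
U_z(Z-2\Delta)&\ge Z-2\Delta\ge z'+\Delta,\\
U_z(Z-2\Delta)&\ge U_z(Z)-12\Delta\ge D_z(Y)-12\Delta\ge D_z(Y-50\Delta)+\Delta.
\end{align*}
Therefore $Q_1(Z-2\Delta)\ge Q_0(Y-50\Delta)+\Delta$. For large $n$ we also have $n\Pb(Z-2\Delta)\ge\ell$ and $N\phi(Y-50\Delta)\le\ell^{-100}$. Lemma~\ref{lem:value} now yields
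\[
V_n(Q_1)-V_N(Q_0)\ge\Delta-C/\ell^2.
\]
Since $z'\ge z_n-4\Delta$, we have $N\le ne^{z'^2/2}/\ell^6$, so Lemma~\ref{lem:hide} applies at depth $z'$. The regret is at least $\Delta-C/\ell^2$, which exceeds $1/\ell$ for large $n$.
\end{proof}

\subsection{The upper bound}

Put $Z_+=Z+3\Delta$ and $Y_+=Y_n+100\Delta$, and note that $L\ge\ell$. We will find a branch of Algorithm~\ref{alg} with $K\ge n$ in which, with high probability, every state satisfies
\begin{equation}\label{eq:sandwich}
Q_s(Z_+)\le T(s)\le Q_s(Y_+).
\end{equation}

\paragraph{Sampling.}
We choose depths $x_0\le u\le v\le z_n+4\Delta$ below. Given these, let $p$ and $q$ be the largest grid points not exceeding $e^{-\delta}\Pb(u)$ and $e^{-\delta}\Pb(v)$. They exist because $1/\Pb(v)\le\Lambda\ell^7$, and they satisfy $p\ge q$ and the hypothesis of Lemma~\ref{lem:secant}(a). We have $m\le C\Lambda L^{13}$ and $N'\ge cn\Lambda L^{190}$, so $K\ge n$.

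Also $\delta^2qm\ge L^2$. Thus, outside an event of probability $4Ne^{-cL^2}$, the score of every state in the branch has the form
\[
T=(1+\lambda)Q(\hat v)-\lambda Q(\hat u),\qquad\hat u\in[u,u+6\delta],\quad\hat v\in[v,v+6\delta].
\]
Call this the good event. We verify \eqref{eq:sandwich} on it.

\paragraph{Case 1: $z_n+\Delta>Z$.}
Take $u=v=Z_+$ and $\lambda=0$. Then $T=Q(\hat v)$ with $Z_+\le\hat v\le Y_+$, and \eqref{eq:sandwich} follows from monotonicity.

\paragraph{Case 2: $z:=z_n+\Delta\le Z$.}
Let $(u,v)$ attain \eqref{eq:theta}, and put $Y=\sqrt{Z^2+z^2}\le Y_n+\Delta$. By the definition of $z_n$, we have $U_z(Z)<D_z(Y)$. Choose a multiple $\lambda\ge0$ of $\delta$ such that
\[
y:=v+\lambda(v-u)\in[U_z(Z_+)+4\Delta,\;U_z(Z_+)+5\Delta].
\]
This is possible because $U_z(Z_+)\ge Z_+\ge v$ and $\delta(v-u)\le\Delta$. Since $y\le CZ$ and $v-u\ge c/Z$, we have $\lambda\le C\ell$. So $\lambda$ is in the algorithm's grid, and $18(1+\lambda)\delta\le C/\ell\le\Delta$.

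By Lemma~\ref{lem:secant}(b), \eqref{eq:inverse} and $1-\theta\ge1/4$,
\[
\frac{T-\mu}{\sigma}\ge y-\theta(y-\xi)-\Delta\ge Z_++w(Z_+).
\]
Next, $y\le U_z(Z)+23\Delta\le D_z(Y)+23\Delta$. As $1+\theta\le7/4$ and $x-w(x)$ has slope at least $1/2$,
\[
\frac{T-\mu}{\sigma}\le y+\theta(y-\xi)+\Delta\le Y-w(Y)+42\Delta\le Y_+-w(Y_+).
\]
Assumption~\ref{as} turns these two inequalities into \eqref{eq:sandwich}.

\paragraph{From scores to rewards.}
Let $\hat s$ be the state selected in this branch, and let $s_1,\dots,s_n$ be the first $n$ states of the branch. On the good event, \eqref{eq:sandwich} gives
\[
Q_{\hat s}(Y_+)\ge T(\hat s)\ge\max_{i\le n}Q_{s_i}(Z_+).
\]
We have $n\phi(Z_+)\le\ell^{-3}$ and $N'\Pb(Y_+)\ge cL^{190}\ell^{-143}\ge L$. Lemma~\ref{lem:value} therefore gives
\[
V_{N'}(\hat s)\ge\max_{i\le n}V_n(s_i)-C\ell^{-3}.
\]
Off the good event, all these values are $O(\sqrt L)$ in absolute value. The final $N'$ rollouts are fresh, so
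\[
V_N(\A)\ge\E V_{N'}(\hat s)\ge V_n(\A^*)-C\ell^{-3}-C\sqrt L\,Ne^{-cL^2}\ge V_n(\A^*)-1/\ell.
\]
This proves (b). The budget $N=\lceil n\Lambda(3\ell)^{200}\rceil$ meets its hypothesis for large $n$. Together with (a), this gives the formula for $N^*(n)$. \qed

\section{Proofs of the corollaries and Proposition~\ref{prop:slg}}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:bands}}

By Theorem~\ref{thm:main}, it suffices to estimate $z_n$. With $Y=\sqrt{Z^2+z^2}$, condition \eqref{eq:crit} reads
\begin{equation}\label{eq:crit2}
\frac{z^2}{Y+Z}\le\frac{g_z(Z)}{1-\theta}+\frac{g_z(Y)}{1+\theta}.
\end{equation}

(a) Suppose that $w(x)\le e^{-\gamma x^2}$ eventually. Then $\theta(z)\le2w(z-1)\le Ce^{-\gamma z^2/2}$, so the right side of \eqref{eq:crit2} is at most $CZe^{-\gamma z^2/2}$. The left side is at least $1/(3Z)$. Hence $z_n^2=O(\log Z)$.

Conversely, suppose that $z_n^2\le A\log Z$ for all large $n$. Given a large $z$, choose $n$ with $z^2/(2A)\le\log Z<z^2/A$. Then $z_n<z\le Z/2$, so \eqref{eq:crit2} fails. Monotonicity gives $\theta(z)\ge2w(z)/z$, and thus
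\[
\frac{z^2}{2Z}>\theta\cdot(Z-\xi)\ge\frac{w(z)Z}{z}.
\]
It follows that $w(z)\le z^3e^{-z^2/A}$.

(b) Fix $\epsilon>0$. Uniformly for $\epsilon Z\le z\le Z$, the left side of \eqref{eq:crit2} is at least $\epsilon^2Z/3$ and the right side is $o(Z)$. Therefore $z_n=o(Z)$, and we already know that $z_n\to\infty$. Along any sequence with $z\to\infty$ and $z=o(Z)$, the two sides are asymptotic to $z^2/(2Z)$ and $2\kappa_\beta\eta z^{\beta-1}Z$. The ratio of the right side to the left is then asymptotic to $(z_*/z)^{3-\beta}$, where
\[
z_*^{3-\beta}=4\kappa_\beta\eta Z^2=8\kappa_\beta\eta\log n.
\]
Since $z_*\to\infty$ and $z_*=o(Z)$, we conclude that $z_n\sim z_*$.

(c) The minimum in \eqref{eq:theta} is attained at $(x_0,z)$. As $z\to\infty$, we get $\theta\to\eta$ and $\xi=O(1)$. Uniformly for $\epsilon Z\le z\le Z$, it follows that $U_z(Z)\sim\rho Z$ and $D_z(Y)\sim Y/\rho$. So \eqref{eq:crit} becomes $1+z^2/Z^2\le\rho^4+o(1)$. Hence $z_n^2/Z^2\to\min\{1,\rho^4-1\}$. \qed

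\subsection{Proof of Corollary~\ref{cor:density}}

The upper bound follows from Lemma~\ref{lem:density}(a) and Corollary~\ref{cor:bands}(b), because $\frac12\sqrt{8\kappa_{-1}}=2+\sqrt2$.

For the lower bounds, let $z=o(Z)$ satisfy $z^2\ge12\log\ell$, and put $N=\lfloor ne^{z^2/2}/\ell^6\rfloor$. Then $e_N-e_n\le z^2/(2Z)+O(\Delta)$. Apply Lemma~\ref{lem:hide} and \eqref{eq:gap} to the pair of Lemma~\ref{lem:density}(b). Every algorithm with budget at most $N$ has regret at least
\begin{equation}\label{eq:dens}
(2-o(1))(1-\epsilon)\kappa_{-1}\eta\,\frac Z{z^2}-\frac{z^2}{2Z}-O(\Delta).
\end{equation}
First take $z=(1-\epsilon)z_*$, where $z_*^4=4\kappa_{-1}\eta Z^2$. Then \eqref{eq:dens} tends to
\[
\sqrt{\kappa_{-1}\eta}\,\big((1-\epsilon)^{-1}-(1-\epsilon)^2\big)>0.
\]
Hence $\log(N^*(n)/n)\ge(1-\epsilon)^2z_*^2/2-6\log\ell$ for large $n$, and we let $\epsilon\downarrow0$.

For the second claim, take $\epsilon=1/2$ and $z^2=2(A+6)\log\ell$. Then $N=\lfloor n\ell^A\rfloor$, and \eqref{eq:dens} is at least $c_A\sqrt\ell/\log\ell$. \qed

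\subsection{Proof of Proposition~\ref{prop:slg}}

Fix a bounded interval $I$ strictly above $\Phi^{-1}(1-\alpha/2)$. Let $\psi$ be a small positive multiple of the residual of $r^2$ after projection onto $\operatorname{span}\{1,r\}$ in $L^2(I,\phi)$, and set $\psi=0$ off $I$. Then
\[
\int\psi\phi=\int r\psi\phi=0,\qquad\int r^2\psi\phi>0.
\]
The density $(1+\psi)\phi$ belongs to $\D(\eta)$ and defines type $0$. Its top $\alpha/2$ fraction has the same threshold and mean as under $\phi$, and a larger variance. By consistency of the sample quantile and the law of large numbers, SLG's estimates converge in probability as $m\to\infty$. The limit of $\hat\mu$ is finite, and that of $\hat\sigma$ is $1+3a$ for some $a>0$. By scaling $\psi$ we may assume $a\le1/4$. Let type $1$ have law $\mathcal N(0,(1+a)^2)$ and probability $\ell/n$. Then $V_n(\A^*)\sim(1+a)Z$.

For an exactly Gaussian tail and $m\ge C\log(1/\delta)$, Theorem~1 of \cite{lqm} states that, with probability at least $1-\delta$,
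\[
|\hat\mu+\hat\sigma e_N-V_N|\le C\big(\sqrt{\log N\log(1/\delta)/m}+(1-\alpha/2)^N\big).
\]
Take $\delta=N^{-2}$. With probability $1-o(1)$, all states of type $1$ then score $(1+a+o(1))e_N$. With probability $1-o(1)$, the first state has type $0$ and scores at least $(1+2a)e_N$. On these events SLG exploits a state of type $0$.

Type $0$ has a standard normal density beyond $I$. So with probability $1-o(1)$, all its rewards are at most $\sqrt{2\log N}\le\sqrt{1+a}\,Z$. The first phase makes at most $n^a\ell$ rollouts from type $1$ in expectation. The probability that any of them exceeds $Z$ is at most $\ell n^{a-(1+a)^{-2}}=o(1)$. The $L^2$ bound of Lemma~\ref{lem:value} now gives $V_N(\A_{\rm SLG})\le(\sqrt{1+a}+o(1))Z$. \qed

\section{Proof of Theorem~\ref{thm:bon}}\label{app:bon}

In this appendix $Z=\sqrt{2\log N}$. The hypothesis on $\eta$ means that $1<\rho<\sqrt2$. Each state draws a hidden variable $\tau\sim\mathcal N(0,1)$ and has the plot
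\[
Q_\tau(x)=\begin{cases}\rho\tau&\text{if }0<\tau<x\le\rho\tau,\\ x&\text{otherwise.}\end{cases}
\]
This function is nondecreasing, and $x\le Q_\tau(x)\le\rho x$ for $x\ge0$. It therefore lies in $\G(w)$ with $\mu=0$ and $\sigma=1/(1-\eta)$.

\paragraph{The oracle.}
Every state has $0\le V_N(Q_\tau)\le(\rho+o(1))Z$. With probability $1-o(1)$, one of $N$ states has $\tau\in[Z-3,Z-2]$. Such a state has $Q_\tau(Z-1)\ge\rho(Z-3)$. Its value is at least $\rho(Z-3)-o(1)$, by Lemma~\ref{lem:value} with $x=Z-1$. Thus $V_N(\A^*)\sim\rho Z$.

\paragraph{Arbitrary algorithms.}
Fix $a\in(1/2,\rho^{-2})$ and put $z=\sqrt a\,Z$. Define a reference run with the same normals $X_t$ and the same internal randomness, in which each $\tau$ is replaced by $\tilde\tau=\tau\mathbf 1\{0<\tau\le z\}$. This changes a plot only if $\tau>z$, and then only at arguments $x>z$.

Condition on all the $\tilde\tau$, the $X_t$ and the internal randomness. These determine the reference run. Since $\Pr(\tau\le0)=1/2$, each state has $\tau>z$ with conditional probability at most $2\Pb(z)$. The two runs differ only if such a state receives a rollout with $X_t>z$ in the reference run. This has probability at most
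\[
2N\Pb(z)^2\le2N^{1-2a}.
\]

The best reference reward is at most $\max\{M_N,\rho z\}$, where $M_N=\max_{t\le N}X_t$. Since $\rho\sqrt a<1$, we have $\Pr(M_N<\rho z)\le\exp(-N^c)$ for large $N$. Cauchy--Schwarz and Lemma~\ref{lem:value} give, uniformly over algorithms,
\[
V_N(\A)\le e_N+CZ\big(e^{-N^c/2}+N^{1/2-a}\big).
\]
Finally, $Q_\tau(x)\ge x$ implies $V_N(\A_{\rm BoN})\ge e_N$. Since BoN is itself an algorithm, both remaining claims follow. \qed

\end{document}
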